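# Polynomially Many Lex, Clausal and Whole-Line Multiset Constraints Leave Many Symmetric Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove unconditional limits on how much symmetry can be removed from a matrix model by posting constraints. We allow a polynomial size set of clauses and lex ordering constraints on arbitrary vectors, any constraints on the multisets of values in whole lines, and up to $N\ln N$ extra 0/1 variables. Suppose these keep at least one 0/1 matrix in every symmetry class, and that $N$ is large. For $N\times N\times N$ matrices, they must keep at least $2^{N^{1/4}}$ members of some class. For $N\times N$ matrices, they must keep at least $N^c$, where $c>0$ is an absolute constant. Nothing is assumed about which representatives the constraints choose.

## 1 Introduction

The rows and columns of a matrix model are often interchangeable [Flener et al., 2002], and the usual remedy is to order them. Frisch et al. [2003] introduced the multiset ordering constraint for this purpose and combined it with lex ordering. They observed that the combination leaves some symmetry, and doubted that a polynomial set of constraints could remove it all. Katsirelos et al. [2010] later showed that lex ordering both dimensions can leave $n!$ copies of a $2n\times 2n$ matrix.

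Such an example defeats only one method. A better method might compare other vectors, add clauses, and keep quite different representatives. In this paper, we give lower bounds that cover all these possibilities at once. The multiset constraints must concern whole lines, and there must be few extra variables. Every polynomial size method of this kind leaves a stretched exponential number of copies in three dimensions, and a power of $N$ in two.

## 2 Formal Background

A matrix has two or three dimensions, each with $N$ indices, and a 0/1 variable in each cell. A symmetry permutes the indices of each dimension independently. A *line* is obtained by fixing all indices but one, and a *slice* by fixing one.

A *nogood* forbids a conjunction of equations between literals, where a literal is a variable, its negation or a constant. A clause is one nogood. A lex ordering constraint on vectors of length $j$, possibly with repeated variables, is at most $j+1$ nogoods.

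A *multiset constraint* is any constraint that depends on the matrix only through the multisets of values in its lines. Examples are multiset orderings of rows, columns or slices, and cardinality constraints on them.

Constraints may also mention extra 0/1 variables. A matrix *survives* iff it extends to a solution. A set of constraints is *sound* iff every symmetry class has a survivor.

We use Hoeffding's inequality, standard properties of relative entropy (KL), and three further results.

**Janson's inequality** [Janson, 1990]. Pick elements independently with probability $\pi$. For a family of sets, let $E=\sum_G\pi^{|G|}$ and $E'=\sum\pi^{|G\cup G'|}$, summing over ordered intersecting pairs, including equal pairs. The probability that no member is picked entirely is at most $\exp(-E^2/2E')$.

**The local lemma** [Erdős and Lovász, 1975]. Consider events determined by independent variables. Suppose there are $x_A\in[0,1)$ with $\Pr(A)\le x_A\prod(1-x_{A'})$, the product being over the other events sharing a variable with $A$. Then all the events can be avoided.

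**Marton's inequality** [Marton, 1986]. A distribution $\nu$ and a product distribution $\mu$ on $j$ coordinates can be coupled so that the expected number of differing coordinates is at most $\sqrt{j\,\mathrm{KL}(\nu\|\mu)/2}$.

## 3 Matrix symmetry

Call a set of constraints *compact* iff it consists of any number of multiset constraints and at most $N^{(\ln N)^{1/34}}$ nogoods, and uses at most $N\ln N$ extra variables.

**Theorem 1** *For all large $N$, every sound compact set of constraints on an $N\times N\times N$ matrix leaves at least $2^{N^{1/4}}$ survivors in some symmetry class.*

**Theorem 2** *For all large $N$, every sound compact set of constraints on an $N\times N$ matrix leaves at least $N^{1/20000}$ survivors in some symmetry class.*

Both results carry over to larger domains by considering matrices that use two values.

The proofs start from sparse random data, encoded so that the multiset constraints cannot see it. The acceptance of such data is explained by a *template*, which fixes few cells and leaves much freedom elsewhere. We then overlay several templates, in different positions, on one matrix.

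## 4 Templates

### 4.1 Background

Let $n$ be large. We use the following parameters:

$$C=\lceil(\ln n)^{1/33}\rceil,\quad M=n^C,\quad \gamma=C^{-3},\quad k=400C^2,\quad \ell=C^5,\quad \omega=C^{16},\quad \beta=9C^{21},\quad r=C^{28},$$

$$p=n^{-C^{-20}},\quad \lambda=\lceil n^{C^{-25}}\rceil,\quad q=\lambda p,\quad b=\lceil 100C\ln n/q\rceil .$$

Call a quantity *small* iff it is at most $n^{O(C^{-4})}$, and so less than $n^{\gamma/2}$. Each of $(\ln n)^r$, $2^\beta$, $\lambda^\beta$, $p^{-\omega}$ and $\ell^\ell$ is small. Both $\lambda$ and $1/q$ exceed every fixed power of $\ln n$.

Under the distribution $\mu$, each cell is 1 independently with probability $p$. We identify an assignment with its set of ones. The *weight* of a family of sets is $\sum_D q^{|D|}$. We write w.h.p. for "with probability $1-o(1)$".

**Lemma 1** *Let $\mathcal H$ be a family of sets of size at most $\beta$. Suppose a random set of density $\pi$ contains no member with probability at least $e^{-K}$. Then there is a family $\mathcal N$ of non-empty sets such that every member of $\mathcal H$ contains one, and $\sum_{D\in\mathcal N}\pi^{|D|}\le4^{\beta+1}K$.*

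**Proof:** Take a maximal $\mathcal G\subseteq\mathcal H$ such that $\delta(D)=\sum_{G\in\mathcal G,\,G\supseteq D}\pi^{|G|-|D|}\le2$ for every non-empty $D$. Let $\mathcal N$ consist of the non-empty $D$ with $\delta(D)\ge1$. By maximality, every member of $\mathcal H$ contains one.

In Janson's inequality for $\mathcal G$ we have $E'\le2^{\beta+1}E$, so $E\le2^{\beta+2}K$. Finally, $\sum_{\mathcal N}\pi^{|D|}\le\sum_D\pi^{|D|}\delta(D)\le2^\beta E$. QED.

**Lemma 2** *Let independent variables each be 1 with probability $q$. The following events can be avoided together:*

1. *events "every variable of $D$ is 1", where $1\le|D|\le\beta$ and the sets $D$ containing any one variable have weight at most $q^2$;*
2. *at most $M^{11}$ events, each with probability at most $e^{-qb/3}$ and on at most $2b$ variables.*

**Proof:** Use the local lemma with $x_A=2q^{|D|}$ and $x_A=e^{-qb/6}$ respectively. The values of the neighbours sum to $o(1)$ for an event of the first kind, and to at most $4bq^2+o(1)$ for one of the second. QED.

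### 4.2 Existence of templates

Consider at most $n^4$ cells, and at most $n^3$ sets of cells called lines, each with a threshold. Let $n\le K\le n^2$ and $1\le t\le n$. A *system* consists of at most $2^K$ sets, each of at most $M$ nogoods. It *accepts* $x$ iff $x$ satisfies one of these sets.

A *short* nogood $(B,Z)$ forbids ones throughout $B$ together with zeros throughout $Z$, where $|B|\le\beta$ and $|Z|\le9C\ln n/p$. Its *window* is $B\cup Z$. The size of a window is small even when raised to the power $\ell$.

A *template* for $x$ has three parts:

- a list of at most $M^{10}$ short nogoods, which $x$ satisfies and which together imply one set of the system;
- a set $F$ of cells;
- a family $\mathcal N$ of non-empty sets, each of at most $\beta$ zeros of $x$ outside $F$.

A line is *heavy* iff it contains more cells of $F$ than its threshold. We write $H$ for the heavy lines, and treat a set of lines also as a set of cells. We require two properties.

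**(T1)** $|F|\le tKn^{\gamma/2}$, and $\mathcal N$ has weight at most $Kn^{\gamma/2}$. The members containing any one cell have weight at most $\theta=q^{\omega+2}2^{-\beta-5}/t$.

**(T2)** For every listed $(B,Z)$ and every set $R$ of at most $k$ lines, one of the following holds:

- (a) $x$ satisfies the nogood at a cell of $F$;
- (b) $Z$ has $b$ cells outside $F\cup H\cup R$;
- (c) $Z$ has $r$ ones of $x$ in $H\cup R$;
- (d) $B$ contains a member of $\mathcal N$.

**Lemma 3** *The accepted assignments without a template have $\mu$-measure at most $2^{-2K}$.*

**Proof:** There are four steps, each discarding measure at most $2^{-3K}$. We write $K^*$ for $K$ times a small factor, which may change between occurrences.

*Step 1: shortening the nogoods.* Fix a set of the system, and let $x$ satisfy it. We maintain a set of known cells, initially empty. Substitute their values into each nogood, and drop it if its equations become inconsistent. Otherwise the equations force some cells. They split the other cells that they constrain into components, each with at least two cells and exactly two complementary assignments.

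Test these equations with a decision tree. It reads the first two cells of a component in one step, and each other constrained cell in a step of its own. A node is *live* iff it is consistent with the equations. Stop at any node that is not live, and *cut* the tree at a live node whose probability is below $M^{-8}$.

In each step, the probabilities of the live outcomes, raised to the power $3/4$, sum to at most 1. The same therefore holds for the live leaves, so the cut leaves have total probability at most $M^{-2}$. Every live leaf has probability at least $p^2M^{-8}\ge M^{-9}$. It thus defines a short nogood, and there are at most $p^{-2}M^8$ live leaves.

If $x$ reaches a cut leaf in some tree, make the cells on that branch known and start again. The probability of $K$ restarts is at most $(M\cdot M^{-2})^K$, which allows a union bound over the $2^K$ sets. When we finish, list all live leaves, together with unit nogoods fixing the known cells. At most $2^{K^*}$ lists can arise.

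*Step 2: nogoods that rely on a few ones.* Fix a list. Suppose $x$ satisfies it, and $j$ of its nogoods have $B\subseteq x$ and disjoint sets $Z\cap x$ of size at most $4r$. Obtain $y$ by deleting each one of $x$ with probability $\eta=1/(36C\ln n)$. Each of these nogoods is violated by $y$ with probability at least $\eta^{4r}/2$. Hence, with probability at least $\eta^{4r}/4$, at least $j'=j\eta^{4r}/4$ are violated.

In that case, repeatedly take the first nogood violated by $y$ whose $Z$ contains no chosen cell, and choose a one of $x$ in this $Z$. This lasts at least $j'$ rounds. Each round has at most $1/(4\eta p)$ options. Given $y$, each other cell is in $x$ independently with probability at most $2\eta p$. Such $x$ therefore have measure at most $4\eta^{-4r}2^{-j'}$.

By a union bound over lists, we may assume $j\le K^*$. A maximal disjoint family then gives $F_1\subseteq x$, of size at most $K^*$, that meets $Z$ whenever $B\subseteq x$ and $|Z\cap x|\le4r$.

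*Step 3: the family $\mathcal N$.* Colour the ones of $x$ at random with $\lambda$ colours. For $i\le\beta+1$, let $y_i$ be $x$ without colour $i$, and let

$$\mathcal H_i=\{B\setminus y_i:\ Z\cap F_1=\emptyset,\ |Z\cap y_i|\le2r\}.$$

If colour $i$ contains a member, then its nogood has $B\subseteq x$, so $|Z\cap x|>4r$. At least $2r$ of the first $4r$ of these ones have colour $i$, which has probability at most $2^{4r}\lambda^{-2r}$. So, with probability at least $1/2$, every colour $i\le\beta+1$ avoids $\mathcal H_i$.

Given $y_i$, colour $i$ is a random set of density at least $p/\lambda$ on the other cells. For a fixed list, $F_1$ and $i$, the chance that it avoids $\mathcal H_i$ when this has conditional probability below $e^{-K'}$ is at most $e^{-K'}$. There are $2^{K^*}$ such triples. We may thus assume that, for some colouring, Lemma 1 applies to every $\mathcal H_i$ with density $p/\lambda$ and exponent $K^*$. Changing the density to $q$ costs the small factor $\lambda^{2\beta}$.

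Now take a nogood with $Z\cap F_1=\emptyset$ and $|Z\cap x|\le2r$. Some colour $i\le\beta+1$ is absent from $B$, so $B\setminus x\in\mathcal H_i$. Put into $\mathcal N$ a subset of $B\setminus x$ supplied by Lemma 1. The total weight is at most $K^*$.

Start $F$ with $F_1$ and all cells through which $\mathcal N$ has weight more than $\theta$. Delete the members of $\mathcal N$ that meet $F$. At this point $|F|\le tK^*$.

*Step 4: closing $F$.* Suppose that, for some nogood and some $R$, the set $Z\setminus(F\cup H\cup R)$ has fewer than $b$ cells but at least $r$ ones. Add $r$ of these ones to $F$, update $H$, and repeat.

Given the list, the initial $F$ and the earlier rounds, a round has at most $M^{10}n^{4k}b^r$ options. Each requires $r$ new cells to be ones. As $bp\le\lambda^{-1/2}$, we have $M^{10}n^{4k}(bp)^r\le1/2$. A union bound lets us assume that there are at most $tK^*$ rounds. This gives (T1).

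For (T2), suppose (a) fails. If $|Z\cap x|\le2r$, Step 3 gives (d). Otherwise Step 4 gives (b) or (c). QED.

## 5 Three dimensions

We prove Theorem 1 by building an accepted assignment with many pairs of identical blocks. Each pair can then be marked in either of two symmetric ways.

### 5.1 Background

Let $n$ be the largest integer with $2n^{1.4}\le N$, and let $s=\lfloor n^{0.4}\rfloor$. Our cells and lines are those of $s$ disjoint cubes of side $n$.

Encode an assignment $x$ as an $N\times N\times N$ matrix $\hat x$. Replace each cell $e$ by the $2\times2\times2$ array with entries $x_e\oplus i_1\oplus i_2\oplus i_3$. Place the doubled cubes along the diagonal, with zeros elsewhere. The line sums of $\hat x$ do not depend on $x$.

For each symmetry and each assignment to the extra variables under which the multiset constraints hold, substitute the permuted $\hat x$ into the nogoods. This gives a system with $K=\lceil sn\ln^2n\rceil$. By soundness, it accepts every $x$.

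Apply Lemma 3 with $t=1$ and threshold $n^{1-\gamma}$. Call $x$ *typical* iff, on every set of at most $k$ parallel lines in a cube, each pattern of values occurs within $n^{0.6}$ of its expected number of times. Almost every $x$ is typical.

By the pigeonhole principle, there is a set $\mathcal C$ of typical assignments with templates, sharing the same list, the same $F$ and the same values on $F\cup H$, such that

$$\mu(\mathcal C)\ge\exp(-n^{1.4+o(1)}).$$

The family $\mathcal N(x)$ may vary with $x$. Its weight is at most $W=n^{1.4+o(1)}$.

At least half of the cubes have at most $n^{1+\gamma}/3$ cells of $F$, and hence at most $n^{2\gamma}$ heavy lines. Form $\lfloor s/4\rfloor$ pairs of such cubes.

### 5.2 A random symmetry

A *random swap* exchanges the cubes of each pair, using an independent uniform bijection between their slices in each direction. It fixes the other cubes. Its *hosts* are the images of the heavy lines of paired cubes.

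Take $P=\lceil n^{1.5}\rceil$ independent random swaps, and let $g$ be a uniformly chosen one. The hosts of the swaps before $g$ are *pinned*. Unless stated otherwise, hosts now means hosts of $g$. Also choose a random cell $e$ in each pair, and call $e$ and $g(e)$ its *switch*.

The following hold w.h.p. In (A2) and (A3), we treat first and second cubes of pairs separately, so that each bijection is used in one direction.

**(A1)** In paired cubes, $F\cup H$ is disjoint from its image, and the switches avoid both. No host is pinned. The expected number of exceptions is at most $sn^{-1+o(1)}+sPn^{-2+o(1)}=o(1)$.

**(A2)** For each of the $P$ swaps, every window meets at most $k$ hosts. Call a slice marked iff it contains a heavy line. On either side, a window meets $20C$ images of marked slices with probability at most $M^{-19}$. Each host is the intersection of two such images.

**(A3)** Every window $\Xi$ has fewer than $2\ell^3$ cells $e$ in paired cubes with $g(e)\in(F\setminus H)\cup\Xi$. Otherwise, $\ell$ such cells on one side lie in distinct slices of one direction. Given the bijections in the other directions, each of these slices has at most $2n^{1-\gamma}$ permitted images. The probability for a given window is at most $n^{-\gamma\ell/2}$.

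**(A4)** Every window meets at most $40Ck$ pinned lines and at most $\ell$ switches. The hosts of one swap meet a window with probability at most $n^{-2+o(1)}$, so those of $40C$ swaps do so with probability at most $M^{-19}$. The switches meet it independently, each with probability at most $n^{-3+o(1)}$.

### 5.3 Filling the hosts

We will copy the values on each heavy line of a paired cube to its host. The hosts together will then not look random, but any few per cube almost will.

A *selection* is a choice of at most $k$ heavy lines in each paired cube. Choosing $k$ at random in each cube, with repetition, captures any given $k$ heavy lines with probability at least $n^{-2\gamma k}$. We can therefore fix $n^{o(1)}$ selections so that every set of at most $k$ heavy lines of paired cubes lies in one.

**Lemma 4** *For each selection $\Sigma$, there is a random filling $v_\Sigma$ of the lines $g(\Sigma)$ that has law $\mu$ given their positions. With probability at least $1-1/M$, it differs from the copied values in at most $2k\ell$ cells of every window that meets at most $k$ hosts.*

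**Proof:** Condition on the images of the slices containing a line of $\Sigma$. These slices and their images are special, and there are at most $4k$ per cube. Fill independently the cells where a line of $g(\Sigma)$ passes through a special slice. This includes all crossings of these lines, and accounts for at most $4k^2$ cells per window.

Fix a pair and a direction. Label each slice across that direction by the values it has on the lines of $\Sigma$ running in that direction in its cube. Copying gives each non-special slice the label of its image.

Group the non-special slices of each cube by their own label. By typicality, each group has $n^{1-o(1)}$ members. Except with probability $\exp(-n^{\Omega(1)})$, the number in a group receiving each label is within $n^{0.61}$ of its expectation under $\mu$. Given these counts, the received labels are uniformly arranged, independently in each group.

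Draw new counts according to $\mu$, and meet them by relabelling randomly chosen slices whose received label is in surplus. The result has law $\mu$. Except with probability $\exp(-n^{\Omega(1)})$, at most $n^{0.62}$ slices change per group. The changed set is exchangeable within groups, so $\ell$ given slices all change with probability at most $n^{-0.3\ell}$. A union bound leaves fewer than $\ell$ changed slices per window, each affecting at most $k$ cells. QED.

Next, we need one family of forbidden sets that serves all selections. Draw $x$ from $\mu$ conditioned on $\mathcal C$, and reveal its pinned lines. Let $f(D)$ be the conditional probability that $D\in\mathcal N(x)$. Let $f_\Sigma(D)$ be this probability when we further condition on $x$ agreeing with $v_\Sigma$ on its unpinned cells.

**Lemma 5** *W.h.p., all these conditionings are possible, and the family*
$$\mathcal N^*=\{D: f_\Sigma(D)\ge2^{-\beta}\text{ for some }\Sigma\}$$
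*has weight at most $2^{\beta+4}\theta$ through each cell.*

**Proof:** Given $x$, let $\Delta$ equal $D\in\mathcal N(x)$ with probability $q^{|D|}/W$, and otherwise take a dummy value. Its entropy is $n^{o(1)}$.

Apply the chain rule to the hosts of the $P$ swaps in turn. On average, given the pinned lines:

- the values of $x$ on the unpinned host cells have relative entropy at most $n^{-0.1+o(1)}$ with respect to $\mu$;
- they have mutual information at most $n^{o(1)}/P$ with $\Delta$.

Both bounds pass to the lines $g(\Sigma)$.

Call $D$ *new* for $\Sigma$ iff $f_\Sigma(D)\ge2^{-\beta}$ and $f(D)<2^{-\beta-3}$. The expression $y\ln(y/y')-y+y'$ is non-negative, and is at least $y$ when $y\ge8y'$. So the weight of the new sets is at most $2^\beta W$ times the relative entropy between the two conditional laws of $\Delta$. If $v_\Sigma$ had the law of $x$, this weight would have expectation at most $n^{-0.1+o(1)}$.

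By Pinsker's inequality, using the law $\mu$ instead changes probabilities by at most $n^{-0.05+o(1)}$. Hence w.h.p., for every $\Sigma$, the conditioning is possible and the new sets have weight at most $n^{-0.05}$. Their total weight is then below $\theta$. By (T1), the remaining sets have weight at most $2^{\beta+3}\theta$ through each cell. QED.

### 5.4 Proof of Theorem 1

Fix an outcome with all the above properties. Give an assignment $z$ the common values of $\mathcal C$ on $F\cup H$, and copy these by $g$. Leave the switches open. Each remaining orbit of $g$ is one free variable.

Consider a listed nogood. Let $R$ be the hosts meeting its window, and choose $\Sigma$ with $R\subseteq g(\Sigma)$. Consider the $x\in\mathcal C$ that satisfy the conditioning for $f_\Sigma$.

Call a cell of the window *disturbed* iff it is counted in (A3), belongs to a switch, or is a host cell that is pinned or where $v_\Sigma$ differs from $z$. There are at most $\omega$ such cells. Every other cell of the window either lies in $F\cup H\cup R$, where $z=x$, or is a distinct free variable. We now apply (T2).

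- If (a) or (c) holds for some such $x$, the nogood is already satisfied, as $r>\omega$.
- If (b) holds, take $\lceil b/3\rceil$ free variables in $Z$, and forbid them all being 0.
- Otherwise (d) holds for every such $x$. So $B$ contains some $D\in\mathcal N^*$ made of zeros of one such $x$. If $D$ has an undisturbed fixed cell, the nogood is satisfied. If not, $D$ has at least $|D|-\omega>0$ free variables, and we forbid them all being 1.

The sets forbidden in the last case have weight at most $2\cdot2^{\beta+4}\theta q^{-\omega}=q^2$ through each variable. Lemma 2 thus completes $z$ so that the list is satisfied whatever values the switches take.

Set each switch to $(0,1)$ or $(1,0)$. This gives $2^{\lfloor s/4\rfloor}\ge2^{N^{1/4}}$ assignments satisfying the same set of the system, and so as many distinct survivors. Applying $g$ to one pair changes just its switch, and extends to a symmetry of the encoded matrix. These survivors therefore lie in one class. QED.

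## 6 Rows and columns

In two dimensions, a heavy row always crosses the image of a heavy column, so a template may conflict with its own image. We instead overlay different templates, chosen to agree where they cross.

### 6.1 Background

Let $n=\lfloor(N-1)/2\rfloor$. Encode an $n\times n$ matrix $x$, with complement $\bar x$, as

$$\hat x=\begin{pmatrix}x&\bar x&1\\ \bar x&x&0\\ 1&0&0\end{pmatrix},$$

where the border has width $N-2n$. The first $n$ rows and columns have sum $N-n$, and the rest have sum $n$.

Form a system as before, with $K=\lceil n\ln^2n\rceil$, using only symmetries that preserve the relative order of the first $n$ rows and of the first $n$ columns. We can read $x$ back from such an image of $\hat x$, so different accepted matrices give different survivors. By soundness, every class has an accepted member. It suffices to find $t=\lceil n^{0.0001}\rceil$ accepted matrices in one class.

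Apply Lemma 3 with thresholds $n^{0.99}$ for rows and $n^{0.97}$ for columns. Then $|F|\le n^{1.001}$. There are at most $n^{0.011}$ heavy rows and $n^{0.031}$ heavy columns.

Choose a representative with a template in each class that has one. The other classes have measure at most $n!^2\,2^{-2K}$. So, for some $h_1,h_2$, the classes whose representatives have exactly $h_1$ heavy rows and $h_2$ heavy columns have measure at least $1/n$.

Put $h=n^{0.032}$, $\kappa=n^{0.033}$ and $m=\lceil n^{0.2}\rceil$. Divide the lines of an empty matrix into:

- sets $H_1,\dots,H_t$, each with $h_1$ rows and $h_2$ columns;
- $m$ *spare* rows and $m$ spare columns;
- the remaining *ordinary* lines.

A cell is ordinary iff both its lines are. The *strip* of a non-ordinary line consists of its cells in ordinary lines. For an index $a$, the *hosts* are the lines of the other $H_{a'}$, and the *pool* consists of the hosts and the spare lines.

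An *arrangement* $X_a$ is a representative, with its template, permuted so that its heavy lines are $H_a$. Under its *true law*, the class is drawn from $\mu$ conditioned on the chosen classes, and the permutation is uniform. A matrix $y$ then has probability at most $n\binom n{h_1}\binom n{h_2}\mu(y)\le e^\kappa\mu(y)$.

Under this law the pool is a random set of non-heavy lines. First moment bounds give the following with probability $1-o(1/t)$.

**(P1)** No cell of $F_a$ lies in two pool lines.

**(P2)** The set $Q_a$ of ordinary lines that cross the pool at a cell of $F_a$ has size at most $n^{0.21}$.

**(P3)** Each ordinary column has fewer than 100 cells of $F_a$ in host rows.

**(P4)** Each window meets fewer than $20C$ pool lines.

### 6.2 Overlaying the arrangements

The *data* of $X_a$ are its values $\alpha_a$ where $H_a$ crosses the hosts, its values $U_a$ on the strips of $H_a$, and its values on the host strips.

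The pool contains at least $m/h$ disjoint sets of lines shaped like the hosts. These are exchangeable, and have disjoint cells once crossings within the pool are ignored. Relative entropy with respect to a product is superadditive. Hence $\alpha_a$ has relative entropy at most $\kappa h/m$, and so do the host strips given the heavy lines.

By Pinsker's inequality, the data are within total variation $n^{-0.06}$ of the following *ideal law*: $\alpha_a$ has law $\mu$, $U_a$ has its true law given $\alpha_a$ (or $\mu$ if this is undefined), and the host strips are independent with law $\mu$.

We generate all $t$ arrangements together.

1. Draw from $\mu$ the values $\alpha$ at all crossings of different sets $H_a$.
2. Independently for each $a$, draw $U_a$ given $\alpha_a$, coupled with a stand-in $V_a$ of law $\mu$. Use Marton's coupling with one coordinate per ordinary line, averaged over permutations of the ordinary lines.
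3. Independently draw each $X_a$ from its true law, given $\alpha_a$, $U_a$, and host strips equal to the other $V_{a'}$. Choose arbitrarily if this is impossible.

The data of each $X_a$ have the ideal law. So w.h.p. (P1)–(P4) hold for all $a$. Moreover, w.h.p. both $\alpha_a$ and the data have at least half their ideal probability under the true law.

For such $\alpha_a$, the law of $U_a$ has relative entropy at most $\kappa+1$. Thus w.h.p. each set $T_a$ of ordinary lines on which $U_a$ and $V_a$ differ has size at most $n^{0.52}$.

### 6.3 General position

Despite the coupling, the templates behave as if their ordinary lines were permuted independently. To state this, we use *scores*. A score for $X_a$ is a non-negative function on tuples of distinct ordinary lines, of one of two kinds:

- a function of the representative, the set of its lines placed in the pool, and the lines of it occupying the tuple;
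- the indicator of the tuples of a given length inside $T_a$.

Its sum over all tuples must never exceed a given bound $W$. Scores built from $Q_a$ or $T_a$ are set to zero when these sets exceed their bounds.

**Lemma 6** *Fix $n^{o(1)}$ scores for each arrangement. There is an event $\mathcal G$, holding w.h.p., such that for scores $w_i$ of different arrangements, and non-empty tuples $c_i$ of total length at most $6\ell$,*

$$\mathbb E\Big[1_{\mathcal G}\prod_i w_i(c_i)\Big]\le n^{o(1)}\prod_i W_i\,n^{0.0003-|c_i|}.$$

**Proof:** Scale each $W_i$ to 1. We first show that the conditional mean of a score of the first kind is dominated by terms that each see few hosts.

Fix such a score $w$ and a tuple $c$. The true law weighted by $w(c)$ is a measure on matrices bounded by $e^\kappa\mu$, and invariant under permutations of the pool. Fix the values on the heavy lines, and let $f\le e^\kappa$ be its density as a function of the pool strips. For a set $J$ of pool lines, write $f(y_J)$ for the mean of $f$ given values $y_J$ on their strips.

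While the mean of $f$ is at least $e^{-\kappa}$, choose $J$ and $y_J$ to maximise $f(y_J)2^{-|J|/2h}$. Split off, as one piece, the part of $f$ with these values, and continue with the rest. Comparing with the empty set gives $|J|\le6\kappa h$.

Let $R$ be the hosts in $J$. Comparing with $J$ together with all hosts shows that the marginal of the piece on the host strips is at most twice the product of its marginal on $R$ with $\mu$ on the other host strips.

Average this decomposition over permutations of the pool and of the ordinary lines. Summed over all $c$, the pieces with $|R|\ge j$ then have mass at most $(6\kappa h^2/m)^j\le n^{-0.1j}$.

For $|R|\le70\ell$, take the marginal of the pieces with this $R$ on $\alpha_a$, $U_a$ and the strips of $R$. Let $\varphi_R(c)$ be its density with respect to the ideal law. Let $\varphi_*(c)$ be the density, on the data, of everything else. Its mean is at most $2n^{-7\ell}$. When the data have at least half their ideal probability,

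$$\mathbb E[w(c)\mid\text{data}]\le4\sum_R\varphi_R(c)+2\varphi_*(c).$$

For a score of the second kind, take $\varphi_\emptyset=w$ and no other terms.

Let $\mathcal G$ require three things:

- all data have at least half their ideal probability;
- $\sum_c\varphi_R(c)\le t^2n^{-0.05|R|}$ for every score and every $R$;
- on any $420\ell^2$ or fewer parallel strips of the stand-ins, every pattern occurs at least half as often as expected.

The last two hold w.h.p. by the inequalities of Markov and Hoeffding. Set each $\varphi_R$ to zero wherever its own bound fails.

The arrangements are independent given $\alpha$ and all $U_a,V_a$, and each conditional mean is at most 1. So the terms $\varphi_*$ contribute $O(\ell n^{-7\ell})$ in all.

For the other terms, fix the sets $R_i$, and condition on $\alpha$ and on the stand-ins along $\bigcup R_i$. The pairs $(U_a,V_a)$ remain independent, and hence so do the $\varphi_{R_i}(c_i)$. Each pair has a law invariant under permutations of ordinary lines that preserve the conditioned values.

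When these values obey the third requirement, the orbit of $c_i$ under such permutations has size at least $(np^{420\ell^2}/4)^{|c_i|}$. The conditional mean of $\varphi_{R_i}(c_i)$ is at most $t^2n^{-0.05|R_i|}$ divided by this size. The result follows because $\sum_Rn^{-0.05|R|}\le2$, $8t^2\le n^{0.0003}$ and $p^{-O(\ell^3)}=n^{o(1)}$. QED.

Lemma 6 and Markov's inequality give the following w.h.p., for all $a\ne a'$ and all windows $\Xi$ of $X_a$. In this list, lines and cells are ordinary.

**(G1)** At most $n^{0.003}$ columns contain a cell lying in two of the sets $F_a$. We call these columns *bad*. The expected number of such cells is at most $t^2n^{0.0026+o(1)}$.

**(G2)** $Q_a$ is disjoint from $Q_{a'}\cup T_{a'}$. This is because $0.21+0.52<1$, with room for all losses.

**(G3)** A column of $F_a$ shares a row with at most $n^{0.992}$ columns of $F_{a'}$. To see this, let $L(c)$ count the cells of $F_{a'}$ in rows $i$ with $(i,c)\in F_a$. Expand $\sum_cL(c)^{1000}$ according to which rows coincide. A row occurring $j$ times contributes at most $n^{0.971+0.99(j-1)}$. The expectation is thus at most $n^{991.001}$.

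**(G4)** $\Xi$ meets fewer than $\ell$ lines of $\bigcup_{a'\ne a}T_{a'}$, and likewise for the $Q_{a'}$. Each line contributes a factor at most $n^{-0.47}$, which outweighs the number of windows.

**(G5)** No column has $\ell$ cells of $\bigcup_{a'\ne a}F_{a'}$ in the rows of $\Xi$. Each cell contributes a factor at most $n^{-0.02}$.

**(G6)** Fewer than $\ell$ columns of $\Xi$ contain a cell lying in two of the $t$ sets $\Xi\cup F_a$ and $F_{a'}$, $a'\ne a$.

For (G6), fix $\ell$ such cells in distinct columns, and two owning sets for each. The choice of window and columns contributes $M^{10}n^{o(1)}$. Consider a row holding $j$ of the cells.

- Its position contributes $n$.
- An owner $F_{a'}$ contributes $n^{-0.999}$ for its first cell in the row, and $n^{-0.01}$ for each further cell.
- The owner $\Xi\cup F_a$ contributes at most $2n^{-0.03}$.

As every cell has two owners, the row contributes at most $n^{-0.01j}$. Including the choice of owners and the losses in Lemma 6, the expectation is at most $M^{11}n^{-0.009\ell}=o(1)$.

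### 6.4 Proof of Theorem 2

We first remove the clashes in bad columns. For each bad column $c$ and each $a$ in turn, choose a *partner* $d(c,a)$. It is uniform among the unused ordinary columns $d$ such that:

1. $d$ is not bad, and lies in none of $Q_1,\dots,Q_t,T_1,\dots,T_t$;
2. in each host row $i$ with $(i,c)\in F_a$, the stand-in at $(i,d)$ equals $X_a$ at $(i,c)$;
3. column $c$ of $F_a$ shares no ordinary row with column $d$ of another $F_{a'}$;
4. column $d$ of $F_a$ shares no ordinary row with column $d(c,a')$ of $F_{a'}$, for each partner of $c$ already chosen.

By (P3) and $\mathcal G$, there are $n^{1-o(1)}$ columns meeting condition 2. By (G3), the other requirements exclude at most $n^{0.993}$.

For a given window, at most $tn^{0.99+o(1)}$ columns meet it or hold an ordinary cell of some $F_a$ in one of its rows. There are at most $tn^{0.003}$ partners. So w.h.p., for every window, fewer than $\ell$ partners are of this sort.

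Now exchange columns $c$ and $d(c,a)$ in $X_a$, together with its template. Give a matrix $z$ the values of $X_a$ on $F_a\cup H_a$, for every $a$. These values are consistent:

- Heavy lines of different arrangements agree at their crossings.
- By (P1), a cell of $F_a$ on a host lies on its strip. If this cell has not moved, it agrees with the heavy line there by (G2). If it has, it agrees by conditions 1 and 2.
- Different sets $F_a$ do not meet on spare lines, by (P1), (G2) and condition 1.
- They do not meet in ordinary cells, by conditions 1, 3 and 4.

The other cells are free. Call a fixed cell *disturbed* for $a$ unless it lies in $F_a\cup H_a$, or lies on a host and has $z=X_a$. We claim that a window of $X_a$ has at most $\omega$ disturbed cells.

A disturbed cell on a pool line also lies on a second pool line, a line of some other $T_{a'}$ or $Q_{a'}$, a bad column or a partner. By (P4), (G4), (G6) and the choice of partners, a window has $O(\ell^2)$ of these.

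By (G5) and (G6), it has at most $\ell^2$ disturbed ordinary cells outside bad columns and partners. It meets at most $2\ell$ bad columns and partners. In each of these, its disturbed ordinary cells come from at most $\ell+1$ original columns, each supplying fewer than $\ell$ by (G5). The total is $O(\ell^3)<\omega$, as claimed.

Apply (T2) to each nogood of each $X_a$, with $R$ the hosts meeting its window. As in Section 5.4, cases (a) and (c) are already satisfied, and cases (b) and (d) give events for Lemma 2. The forbidden sets have weight at most $t\theta q^{-\omega}\le q^2$ through each variable.

Finally, we make the $t$ accepted images of $z$ distinct. The spare rows of the arrangements are ordered independently and uniformly. So w.h.p. the symmetry relating any two of these images moves a spare row. Choose $b$ free cells in that row, and forbid all of them agreeing with their images under this symmetry. This event has probability at most $(1-q)^b$ and involves at most $2b$ variables.

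Lemma 2 now gives a matrix $z$ with $t$ distinct accepted images. As $t\ge N^{1/20000}$, this proves the theorem. QED.

## 7 Alternative approaches

Most published limits on symmetry breaking concern a particular choice of representative. Crawford et al. [1996] and Luks and Roy [2004] study the cost of selecting lex leaders. Narodytska and Walsh [2013] prove hardness for other orderings. Katsirelos et al. [2010] count the survivors of two specific methods. Theorems 1 and 2 count survivors for every sound compact method.

Anders et al. [2024] allow arbitrary representatives and extra variables. They show that generating a complete row and column symmetry break in polynomial time would put graph isomorphism in coNP. Our constraints are more restricted, but our bounds are unconditional and also apply to incomplete methods. Some limit on extra variables is to be expected: if NP has polynomial size circuits, then lex leaders have a polynomial size clausal encoding.

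Heule [2019] computes smallest complete clausal symmetry breaks for small graphs. Codish and Janota [2025] use patterns that are nogoods in our sense.

Several of our steps adapt known ideas:

- Overlaying certificates comes from decision tree bounds for graph properties [Hajnal, 1991].
- Step 2 of Lemma 3 is in the spirit of Paturi et al. [1997].
- Lemma 1 is a sunflower argument in the style of Razborov [1985].
- The pinning in Lemma 5 follows Raghavendra and Tan [2012].
- The decomposition in Lemma 6 adapts the density restoring partition of Göös et al. [2017].

## 8 Conclusions

We have shown that polynomial size sets of clauses and lex ordering constraints, with multiset constraints on whole lines and few extra variables, cannot break all matrix symmetry. This confirms the doubt of Frisch et al. for these constraints. Some class retains a power of $N$ copies in two dimensions, and $2^{N^{1/4}}$ in three. The bounds are asymptotic and concern the worst class.

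Our proofs do not cover multiset orderings on parts of lines, or general linear inequalities. These could recover the line sums that our encoding hides, and such sums help to label random graphs canonically [Babai et al., 1980]. We leave this case open, along with whether the number of survivors in two dimensions must be superpolynomial.
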